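\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\bf\Large Maximum likelihood correction of at most $k$ mismatches in linked data: computational lower bounds that one extra move removes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a generalized linear model with scalar response and known regression parameter, in which record linkage has permuted the responses. The maximum likelihood estimator of the permutation is obtained by sorting. We study the worst-case cost of this estimator when it may move at most $k$ of the $n$ records. First, the constrained problem is polynomial-time equivalent to minimum-weight exact matching in arbitrary bipartite graphs. Second, for $k \le n/2$, the smallest linear program that solves it, with a feasible region depending only on $n$ and $k$, has $2^{\Theta(k)}$ inequalities up to a factor polynomial in $n$. A lower bound of $2^{\Omega(n^{1/3})}$ persists for certain fixed designs, even if the responses are confined to an arbitrarily small ball. Both obstacles disappear if one more record may be moved. A linear program with $n^2+1$ inequalities can always be rounded, in polynomial time, to a permutation that moves at most $k+1$ records and is at least as likely as every permutation that moves at most $k$.
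\end{abstract}

\noindent{\it Keywords:} Record linkage, Generalized linear models, Sparse permutation, Exact matching, Extended formulations

\section{Introduction}
When responses and covariates come from different files, some of the pairs formed by record linkage may belong to different units. Such errors can be described by an unknown permutation. If the regression parameter is known, the most likely permutation pairs the order statistics of the responses with those of the linear predictors. This fact goes back to DeGroot, Feder and Goel \cite{DFG}. Wang, Ben-David and Slawski \cite[Proposition 1]{WBS} state it for generalized linear models (GLMs) and base their recovery results on it.

Sorting typically moves most records, even if the linkage was nearly perfect. It is therefore natural to maximize the likelihood over permutations that move at most $k$ records. Section 3.1 of \cite{WBS} remarks, without proof, that this problem is much harder, and proposes a two-step substitute. Slawski and Ben-David \cite[\S 2.4]{SB} had left its complexity open in the linear model. There is reason to hope for a simple algorithm, since the cost matrix has rank one and the selected records need only be sorted. This paper determines how far that hope is justified.

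\vskip2ex
\noindent{\bfseries Contributions}. All results concern scalar responses, files of equal size, a known regression parameter and worst-case data.
\begin{enumerate}
\item The constrained problem is polynomial-time equivalent to minimum-weight exact bipartite matching (Theorem \ref{theo:equiv}). Thus rank-one costs are as hard as arbitrary costs.
\item Linear programs that solve it exactly need $2^{\Omega(\min\{k,n-k\})}$ inequalities if their feasible region does not depend on the data. For $k \le n/2$ the exponent has the right order. A bound of $2^{\Omega(n^{1/3})}$ holds for programs tailored to one design and one small ball of responses (Theorem \ref{theo:lp}). Neither bound needs a complexity assumption.
\item With $k+1$ moves, the optimal likelihood for $k$ moves can be reached in polynomial time (Theorem \ref{theo:plusone}). With $k$ moves, a fraction $1-1/k$ of the optimal log-likelihood ratio can be reached (Corollary \ref{coro:gap}).
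\end{enumerate}

\noindent{\bfseries Related work}. Joint least squares estimation of the permutation and a regression parameter of unbounded dimension is NP-hard \cite{PWC}. That result does not apply once the parameter is known. For sparse permutations, available methods include integer programming \cite{SB}, local search with guarantees under model assumptions \cite{MW}, and a penalized assignment problem \cite{WBS2}.

With an arbitrary cost matrix, our problem is the incremental assignment problem. \c{S}eref, Ahuja and Orlin \cite{SAO} reduce it to exact matching for polynomially bounded costs, and Fischer et al.~\cite{FHLW} give a reduction in the other direction. The latter uses general cost matrices, which a regression model with scalar response does not supply. Jia, Svensson and Yuan \cite{JSY}, building on Rothvoss \cite{Rothvoss}, prove that the exact bipartite matching polytope has exponential extension complexity. Their theorem is an input to Theorem \ref{theo:lp}; what we add is its realization by rank-one objectives.

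Two nearby problems with structured costs are solvable exactly in polynomial time. One has a Monge and an anti-Monge cost matrix and optimizes two matchings together \cite{FHLW}. The other, due to Armbruster et al.~\cite{ARWWZ}, has product costs and a budget on the number of upgraded suppliers, and its natural relaxation always has an integral optimum. A budget on moved records behaves differently.

Our rounding starts from a known device: switch part of the alternating cycle between two optimal Lagrangian solutions \cite{BBGS,Yuster}. Topological arguments for choosing that part appear in \cite{GZ}. In general the device leaves two nodes unmatched, and pairing them can be arbitrarily expensive. The new point is that, for scalar responses, the part can be chosen so that pairing them costs no more than one move is worth.

\subsection{Problem Statement}
The merged file is $\{(\M{x}_i,y_i)\}_{i=1}^n$, and $\eta_j=\M{x}_j^{\top}\beta^*$ is known. Given a permutation $\pi$, the responses are independent and $y_i$ has density
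\[
\exp\left\{\frac{y\,\eta_{\pi(i)}-\psi(\eta_{\pi(i)})}{a(\phi)}+c(y,\phi)\right\}.
\]
The log-likelihood ratio of $\pi$ against the identity, multiplied by $a(\phi)>0$, is
\[
\Gamma(\pi)=\sum_{i=1}^n y_i(\eta_{\pi(i)}-\eta_i).
\]
For a non-canonical link, $\eta_j$ should be read as the natural parameter. Let $\mc{P}_k(n)$ be the set of permutations that move at most $k$ indices. The problem of interest is
\begin{equation}\label{eq:problem}
V_k=\max_{\pi\in\mc{P}_k(n)}\Gamma(\pi).
\end{equation}
Its maximizers do not change under increasing affine transformations of $\M{y}=(y_i)$ or of $\eta=(\eta_j)$. Whatever the response distribution, we have the identity
\begin{equation}\label{eq:rss}
\RSS(\pi):=\sum_{i=1}^n(y_i-\eta_{\pi(i)})^2=\RSS(\id)-2\Gamma(\pi).
\end{equation}

\noindent{\bfseries Outline}. The lower bounds are stated in \S\ref{sec:lower} and the rounding result in \S\ref{sec:plusone}. Existing substitutes for \eqref{eq:problem} are discussed in \S\ref{sec:comparison}, and \S\ref{sec:conclusion} concludes. Proofs are in the appendix.

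\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$, $a\wedge b=\min\{a,b\}$, and $S(\pi)=\{i:\pi(i)\ne i\}$. The indicator function is $\mathbb{I}(\cdot)$. A permutation is identified with the perfect matching that joins row $i$ (response $y_i$) to column $\pi(i)$ (predictor $\eta_{\pi(i)}$). Edges $(i,i)$ are called diagonal. The nonnegative rank of a matrix is the least number of nonnegative rank-one matrices that sum to it. Running times refer to rational data written in binary.

\section{Lower bounds for the constrained estimator}\label{sec:lower}

\subsection{Equivalence with exact matching}
Take a bipartite multigraph with $N$ nodes on each side and $m$ edges. Each edge $e$ is red or blue and has an integer weight $w_e$. Given $r\le N$, an \emph{exact matching} is a perfect matching with exactly $r$ red edges \cite{PY}. The problem \textsc{wem} asks for an exact matching of minimum weight, or for the answer that none exists.

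\begin{theo}\label{theo:equiv}
Problem \eqref{eq:problem} and \textsc{wem} are polynomial-time equivalent. More precisely:
\begin{itemize}
\item[(a)] From an instance of \textsc{wem} one can compute in polynomial time a budget $k$ and positive integer vectors $\eta,\M{y}$ of length $O(Nm)$, such that the answer to the instance can be read off from any maximizer of \eqref{eq:problem}. The entries of $\eta$ and $\M{y}$ are bounded by a polynomial in $N$, $m$ and $\max_e|w_e|$.
\item[(b)] Problem \eqref{eq:problem} reduces to at most $k+1$ instances of \textsc{wem} with $N=n$.
\end{itemize}
\end{theo}

Part (b) is the observation of \cite{SAO}; the new part is (a). Positive integers are possible values of Gaussian, Poisson and Gamma responses, and $\eta$ can be mapped affinely into any interval. Hence (a) applies to all three models treated in \cite[\S 3]{WBS}, with a single covariate.

Theorem \ref{theo:equiv} is not an NP-hardness result. For polynomially bounded weights, \textsc{wem} has a randomized polynomial-time algorithm \cite{MVV}, and a recent preprint \cite{Du} claims a deterministic one for the unweighted problem. For weights written in binary, we know of neither a polynomial-time algorithm nor an NP-hardness proof. The theorem shows that the question left open in \cite{SB} is the same question.

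\subsection{Size of linear programs}
We use the notion of formulation from \cite{BPZ}. Fix $n$, $k$ and a collection $\mc{D}$ of data sets $(\eta,\M{y})$. A \emph{linear formulation of size $s$ for $\mc{D}$} consists of a polyhedron $Q$ defined by $s$ inequalities and any number of equations, a point $z_\pi\in Q$ for each $\pi\in\mc{P}_k(n)$, and an affine function $f$ for each data set in $\mc{D}$, such that
\[
f(z_\pi)=\Gamma(\pi)\quad\text{for all }\pi\in\mc{P}_k(n),\qquad \max_{z\in Q}f(z)=V_k.
\]
The dimension of $Q$ is unrestricted, and $f$ may depend on the data in any way. Without a budget, the doubly stochastic matrices give a formulation of size $n^2$.

\begin{theo}\label{theo:lp}
There are universal constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(a)] If $k\wedge(n-k)\ge C$, every linear formulation for the data sets with $\eta,\M{y}\in\{0,1,2\}^n$ has size at least $2^{c\{k\wedge(n-k)\}}$.
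\item[(b)] For $2\le k\le n$, there is a linear formulation for all real data sets of size at most $2^{Ck}n^4$.
\item[(c)] For infinitely many $n$ there are $k$ and vectors $\eta,\M{y}^0\in\R^n$, each with distinct entries, such that for every $\varepsilon>0$, every linear formulation for $\{(\eta,\M{y}):\|\M{y}-\M{y}^0\|_\infty\le\varepsilon\}$ has size at least $2^{cn^{1/3}}$.
\end{itemize}
\end{theo}

For $k\le n/2$, a polynomial-size formulation for all data therefore exists if and only if $k=O(\log n)$. This is far below the range $k\lesssim n/\log n$ in which \cite{WBS} study the regression parameter. Part (c) shows that knowing the design and the ranks of the responses does not restore polynomial size.

These are bounds on linear programs and not on running time. If the responses take only $q$ values, as in (a) or in logistic regression, \eqref{eq:problem} is solvable with $n^{O(q)}$ arithmetic operations. A dynamic program assigns a response value to each $\eta_j$ in turn, and tracks the number of changes and the number of uses of each value.

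\section{Estimation with one extra move}\label{sec:plusone}

\subsection{Approach}
The natural relaxation of \eqref{eq:problem} has $n^2+1$ inequalities:
\begin{equation}\label{eq:relax}
R_k=\max\Big\{\sum_{i,j}P_{ij}\,y_i(\eta_j-\eta_i):\ P\text{ doubly stochastic},\ \operatorname{tr}P\ge n-k\Big\}.
\end{equation}
Clearly $R_k\ge V_k$. At a fractional vertex, the fractional entries form a single cycle in the bipartite graph of rows and columns (see Appendix \ref{app:plusone}). We round using at most one pair outside the support of that vertex.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bfseries Algorithm 1}
\begin{enumerate}
\item Compute an optimal vertex $P$ of \eqref{eq:relax}. If it is a permutation matrix, return it.
\item For each row $i$ and column $j$ on the fractional cycle, form a permutation $\pi_{ij}$. It consists of the pair $(i,j)$, the unique perfect matching of the cycle with $i$ and $j$ deleted, and the pairs at which $P$ equals one.
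\item Among the $\pi_{ij}$ that move at most $k+1$ indices, return one with the largest $\Gamma$.
\end{enumerate}
\end{minipage}}

\subsection{Analysis}
\begin{theo}\label{theo:plusone}
For all $\eta,\M{y}\in\R^n$ and $0\le k<n$, Algorithm 1 returns $\wh{\pi}\in\mc{P}_{k+1}(n)$ with $\Gamma(\wh{\pi})\ge R_k$. In particular,
\[
V_k\le R_k\le V_{k+1}.
\]
For rational data the algorithm runs in polynomial time.
\end{theo}

Nothing similar holds for general assignment problems. Suppose the gain is $1$ on the pairs $(i,i+1 \bmod n)$, $0$ on the diagonal and $-n$ elsewhere. Then the relaxation has value at least $k$, but no permutation with fewer than $n$ moves has positive gain.

\begin{coro}\label{coro:gap}
Let $2\le k<n$. Algorithm 1, run with budget $k-1$, returns a permutation in $\mc{P}_k(n)$ with $\Gamma\ge(1-1/k)R_k\ge(1-1/k)V_k$. For the $n$ records
\begin{equation}\label{eq:example}
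(\eta_0,y_0)=(0,0),\qquad(\eta_j,y_j)=(-n^{2j},\,n^{-2j}),\quad 1\le j\le n-1,
\end{equation}
we have $V_k\le k-1$, $V_{k+1}\le k$ and $R_k\ge k(1-2/n)$. Hence, for each $k\ge2$, the supremum of $R_k/V_k$ over all $n$ and all data with $V_k>0$ is exactly $k/(k-1)$.
\end{coro}

The extra move does little harm to error bounds based on comparing likelihoods. Suppose the true permutation $\pi^*$ lies in $\mc{P}_k(n)$. Let $\M{y}^*$ be the correctly linked responses, and let $\wh{\M{y}}$ be the responses re-linked by $\wh{\pi}$. They agree outside $T=S(\wh\pi)\cup S(\pi^*)$, and $|T|\le2k+1$. By Theorem \ref{theo:plusone} and \eqref{eq:rss}, $\|\wh{\M{y}}-\eta\|_2\le\|\M{y}^*-\eta\|_2$. Therefore
\[
\|\wh{\M{y}}-\M{y}^*\|_2\le2\max_{|T|\le2k+1}\|(\M{y}^*-\eta)_T\|_2 .
\]
In the linear model $\M{y}^*-\eta$ is the noise vector. For an exact maximizer of \eqref{eq:problem}, the same argument gives $2k$ in place of $2k+1$.

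\subsection{Incorporating blocking variables}
Suppose records may only be exchanged within known blocks, with one budget for the whole file. Add the constraints $P_{ij}=0$ for $i,j$ in different blocks to \eqref{eq:relax}. Theorem \ref{theo:plusone} remains valid with the same proof. The new constraints define a face of the polytope of doubly stochastic matrices, the fractional cycle lies in one block, and the rounding argument only pairs rows and columns of that cycle.

\section{Comparison to the penalized and two-step methods}\label{sec:comparison}
\emph{Penalization}. Maximizing $\Gamma(\pi)-\lambda|S(\pi)|$ is an ordinary assignment problem \cite{WBS2}. It only finds solutions on the least concave majorant of $k\mapsto V_k$, which by Birkhoff's theorem is $k\mapsto R_k$. It can therefore miss every budget of interest. For the data \eqref{eq:example}, Appendix \ref{app:plusone} shows that a full cycle has a larger gain per move than any permutation with $0<|S(\pi)|<n$. For every $\lambda$, a penalized solution then moves either no record or all of them. Theorem \ref{theo:plusone} shows that such gaps can always be filled: the sequence $V_k$ lags its concave majorant by at most one step.

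\emph{Two-step method}. The proposal of \cite[\S 3.1]{WBS} selects the $k$ records that fit worst and sorts them. It is faster than Algorithm 1, but has no worst-case likelihood guarantee. In the Gaussian model, take $k$ copies of $(\eta,y)=(0,2)$ and $\lfloor k/2\rfloor$ copies each of $(0,1)$ and $(1,0)$. The method selects the identical records and gains nothing, whereas $V_k\ge\lfloor k/2\rfloor$.

\section{Conclusion}\label{sec:conclusion}
Maximum likelihood re-linkage remains tractable under a mismatch budget if the budget may be exceeded by one. Meeting the budget exactly is as hard as weighted exact bipartite matching, and cannot be done by small linear formulations. The hard instances are constructed, and we make no claim that data drawn from a GLM resemble them. It remains open whether the exponent $1/3$ in Theorem \ref{theo:lp}(c) can be raised to one, and whether Theorem \ref{theo:plusone} extends to linking a sample with a larger register.

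\begin{thebibliography}{99}\small
\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick, ``Color-coding,'' \emph{J.~ACM}, vol.~42, 1995.
\bibitem{ARWWZ} A.~Armbruster, L.~Rohwedder, S.~Weltge, A.~Wiese, and R.~Zhang, ``Multiplicative assignment with upgrades,'' in \emph{ICALP}, 2026.
\bibitem{BR} M.~Balinski and A.~Russakoff, ``On the assignment polytope,'' \emph{SIAM Review}, vol.~16, 1974.
\bibitem{BBGS} A.~Berger, V.~Bonifaci, F.~Grandoni, and G.~Sch\"afer, ``Budgeted matching and budgeted matroid intersection via the gasoline puzzle,'' \emph{Math.~Programming}, vol.~128, 2011.
\bibitem{BPZ} G.~Braun, S.~Pokutta, and D.~Zink, ``Inapproximability of combinatorial problems via small LPs and SDPs,'' in \emph{STOC}, 2015.
\bibitem{DFG} M.~DeGroot, P.~Feder, and P.~Goel, ``Matchmaking,'' \emph{Ann.~Math.~Statist.}, vol.~42, 1971.
\bibitem{Du} Y.~Du, ``Bipartite exact matching in P,'' arXiv:2604.01571, 2026.
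\bibitem{DW} V.~Dujmovi\'c and D.~Wood, ``Stacks, queues and tracks: layouts of graph subdivisions,'' \emph{Discrete Math.~Theor.~Comput.~Sci.}, vol.~7, 2005.
\bibitem{FHLW} D.~Fischer, T.~Hartmann, S.~Lendl, and G.~Woeginger, ``An investigation of the recoverable robust assignment problem,'' in \emph{IPEC}, 2021.
\bibitem{GZ} F.~Grandoni and R.~Zenklusen, ``Approximation schemes for multi-budgeted independence systems,'' in \emph{ESA}, 2010.
\bibitem{JSY} X.~Jia, O.~Svensson, and W.~Yuan, ``The exact bipartite matching polytope has exponential extension complexity,'' in \emph{SODA}, 2023; arXiv:2211.09106.
\bibitem{Kulpa} W.~Kulpa, ``The Poincar\'e--Miranda theorem,'' \emph{Amer.~Math.~Monthly}, vol.~104, 1997.
\bibitem{MW} R.~Mazumder and H.~Wang, ``Linear regression with partially mismatched data: local search with theoretical guarantees,'' arXiv:2106.02175, 2021.
\bibitem{MVV} K.~Mulmuley, U.~Vazirani, and V.~Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, vol.~7, 1987.
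\bibitem{PWC} A.~Pananjady, M.~Wainwright, and T.~Courtade, ``Linear regression with shuffled data: statistical and computational limits of permutation recovery,'' \emph{IEEE Trans.~Inform.~Theory}, vol.~64, 2018.
\bibitem{PY} C.~Papadimitriou and M.~Yannakakis, ``The complexity of restricted spanning tree problems,'' \emph{J.~ACM}, vol.~29, 1982.
\bibitem{Rothvoss} T.~Rothvoss, ``The matching polytope has exponential extension complexity,'' \emph{J.~ACM}, vol.~64, 2017.
\bibitem{SAO} O.~\c{S}eref, R.~Ahuja, and J.~Orlin, ``Incremental network optimization: theory and algorithms,'' \emph{Oper.~Res.}, vol.~57, 2009.
\bibitem{SB} M.~Slawski and E.~Ben-David, ``Linear regression with sparsely permuted data,'' \emph{Electron.~J.~Stat.}, vol.~13, 2019; arXiv:1710.06030.
\bibitem{WBS} Z.~Wang, E.~Ben-David, and M.~Slawski, ``Estimation in exponential family regression based on linked data contaminated by mismatch error,'' arXiv:2010.00181, 2020.
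\bibitem{WBS2} Z.~Wang, E.~Ben-David, and M.~Slawski, ``Regularization for shuffled data problems via exponential family priors on the permutation group,'' arXiv:2111.01767, 2021.
\bibitem{Yannakakis} M.~Yannakakis, ``Expressing combinatorial optimization problems by linear programs,'' \emph{J.~Comput.~System Sci.}, vol.~43, 1991.
\bibitem{Yuster} R.~Yuster, ``Almost exact matchings,'' \emph{Algorithmica}, vol.~63, 2012.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{theo:equiv}}
The construction is contained in the following lemma, which is used again for Theorem \ref{theo:lp}(c). For $\omega\in\R^m$ and a matching $M$, write $\omega(M)=\sum_{e\in M}\omega_e$.

\begin{lemma}\label{lem:embed}
Given a red-blue bipartite multigraph with $N$ nodes per side and $m\ge1$ edges, and $0\le r\le N$, one can compute in polynomial time integers $n=O(Nm)$, $k$ and $\gamma$, a vector $\eta\in\R^n$, and an affine map $\omega\mapsto\M{y}(\omega)\in\R^n$ with the following properties. There is an injection $M\mapsto\pi_M$ from exact matchings into $\mc{P}_k(n)$ such that, for the data $(\eta,\M{y}(\omega))$ with $\|\omega\|_1\le1/20$,
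\begin{itemize}
\item[(i)] $2\Gamma(\pi_M)=\gamma-\omega(M)$ for every exact matching $M$;
\item[(ii)] $2\Gamma(\pi)\le\gamma-1/2$ for every other $\pi\in\mc{P}_k(n)$;
\item[(iii)] each of $\eta$ and $\M{y}(\omega)$ has positive, distinct entries.
\end{itemize}
\end{lemma}

Think of record $i$ as an arrow from $\eta_i$ to $y_i$. By \eqref{eq:rss}, a good permutation chains arrows head to tail. Each edge of the graph will become a chain that shuttles between two clusters of values, and the number of round trips will encode its endpoint and color. Chains can pass one another although the pairing within each cluster is monotone. This is in the spirit of the two-queue layouts of graph subdivisions in \cite{DW}.

\begin{proof}
\emph{Step 1: the records.} Number the edges $e=0,\ldots,m-1$. Edge $e$ joins the left node $u_e\in[N]$ to the right node $v_e\in[N]$. Let $c_e=1$ if it is red and $c_e=0$ otherwise. Put
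\[
B=m(N+1),\qquad\tau_e=mu_e+e,\qquad\ell_e=2v_e+c_e,\qquad k=2N(N+2)+2r.
\]
The $\tau_e$ are distinct and lie in $[1,B)$. Every record $i$ has a tail level $a_i$, a head level $b_i$ and a label $\xi_i$, as follows.
\begin{center}
\begin{tabular}{lccll}
type & $a_i$ & $b_i$ & $\xi_i$ & one record for each\\\hline
entry & 0 & 1 & $\tau_e$ & $e$\\
up & 1 & 2 & $\tau_e+tB$ & $e$ and $1\le t\le\ell_e$\\
down & 2 & 1 & $\tau_e+tB$ & $e$ and $1\le t<\ell_e$\\
exit & 2 & 3 & $\tau_e+\ell_eB$ & $e$\\
return & 3 & 0 & $v$ & $v\in[N]$
\end{tabular}
\end{center}
The $2\ell_e+1$ records belonging to $e$ form its \emph{strand}. In total there are $n=O(Nm)$ records. Records with the same tail level have distinct labels, and so do records with the same head level.

\emph{Step 2: penalties.} For integers $D\ge1$, $\xi$ and $v$, let $f=\lfloor\xi/D\rfloor$ and
\[
\varphi_D(\xi,v)=(f-v)\{2\xi-D(f+v+1)+1\}.
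\]
Writing $\xi=Df+\rho$ gives $\varphi_D=D(f-v)^2+(f-v)(2\rho-D+1)$, where $|2\rho-D+1|\le D-1$. So $\varphi_D$ vanishes if $v=f$ and is a positive integer otherwise. Also, $\varphi_D(\xi,v)+2\xi v$ is a function of $\xi$ plus a function of $v$. Define
\begin{align*}
g_0(\xi,\xi')&=\varphi_m(\xi',\xi), & g_1(\xi,\xi')&=(\xi'-\xi-B)^2,\\
g_2(\xi,\xi')&=(\xi'-\xi)^2, & g_3(\xi,\xi')&=\varphi_{2B}(\xi,\xi').
\end{align*}
These functions take nonnegative integer values. Expanding them gives integer-valued functions $p_b,q_b$, polynomially bounded on the labels, such that
\begin{equation}\label{eq:split}
(\xi-\xi')^2=g_b(\xi,\xi')+p_b(\xi)+q_b(\xi'),\qquad b=0,1,2,3.
\end{equation}

Call $j$ a \emph{successor} of $i$ if $a_j=b_i$ and $g_{b_i}(\xi_i,\xi_j)=0$. Since $\lfloor\tau_e/m\rfloor=u_e$, the successors of return record $u$ are the entries of the edges with $u_e=u$. Every other record $i$ has exactly one successor $i^+$. The successors run through a strand in the order entry, up, down, up, \ldots, up, exit. The exit of $e$ is followed by return record $v_e$, because $\lfloor(\tau_e+\ell_eB)/(2B)\rfloor=v_e$.

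\emph{Step 3: permutations that encode matchings.} For a perfect matching $M$, let $\pi_M$ lead from return record $u_e$ through the strand of $e$ to return record $v_e$, for each $e\in M$, and fix all other records. Then
\begin{equation}\label{eq:count}
|S(\pi_M)|=N+\sum_{e\in M}(2\ell_e+1)=2N(N+2)+2\sum_{e\in M}c_e,
\end{equation}
which equals $k$ if and only if $M$ is exact.

Let $\Lambda(\pi)=\sum_i(b_i-a_{\pi(i)})^2$. A fixed return record contributes $9$ and any other fixed record contributes $1$. Hence $\Lambda(\pi)\ge n-k$ on $\mc{P}_k(n)$. Equality holds if and only if $|S(\pi)|=k$, all return records are moved, and $a_{\pi(i)}=b_i$ for all $i\in S(\pi)$. Call such a permutation \emph{aligned}, and put
\[
g(\pi)=\sum_{i\in S(\pi)}g_{b_i}(\xi_i,\xi_{\pi(i)}).
\]

We claim that the aligned permutations with $g(\pi)=0$ are exactly the $\pi_M$ with $M$ exact. Each such $\pi_M$ is clearly aligned with $g=0$. Conversely, let $\pi$ be aligned with $g(\pi)=0$, so that it maps each moved record to a successor. Each return record $u$ is then followed by the whole strand of an edge at $u$. As $\pi$ is injective, these $N$ edges have distinct right endpoints and form a perfect matching $M$. Following successors from any record leads to a return record, so $\pi$ has no further nontrivial cycles. Thus $\pi=\pi_M$, and $M$ is exact by \eqref{eq:count}.

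\emph{Step 4: preliminary data.} Let $h_i=p_{b_i}(\xi_i)+q_{a_i}(\xi_i)$. Let $Z$ be the maximum of all $\xi_i$ and $|h_i|$, and put $K=40nZ^2$. Set
\[
\eta_i=Ka_i+\xi_i,\qquad\bar y_i=Kb_i+\xi_i+\delta_i,\qquad
\delta_i=\begin{cases}0&\text{for return records},\\(b_i-a_i)h_i/(2K)&\text{otherwise},\end{cases}
\]
and $\gamma=K^2(k+8N)-\sum_{i\text{ return}}h_i$. In this step $\Gamma$ and $\RSS$ refer to $(\eta,\bar{\M{y}})$.

Let $\pi$ be aligned and $S=S(\pi)$. By \eqref{eq:rss},
\[
-2\Gamma(\pi)=\sum_{i\in S}\Big\{(\xi_i-\xi_{\pi(i)})^2+2\delta_i(\xi_i-\xi_{\pi(i)})-K^2(b_i-a_i)^2-2K(b_i-a_i)\delta_i\Big\}.
\]
Since $\pi(S)=S$ and $a_{\pi(i)}=b_i$, identity \eqref{eq:split} gives $\sum_S(\xi_i-\xi_{\pi(i)})^2=g(\pi)+\sum_Sh_i$. Moreover $\sum_S(b_i-a_i)^2=k+8N$, and $2K(b_i-a_i)\delta_i=h_i$ except for return records. Therefore
\begin{equation}\label{eq:aligned}
\gamma-2\Gamma(\pi)=g(\pi)+\sum_{i\in S}2\delta_i(\xi_i-\xi_{\pi(i)}).
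\end{equation}
Each term of the last sum is at most $Z^2/K=1/(40n)$ in absolute value.

Now let $\pi\in\mc{P}_k(n)$ not be aligned, so that $\Lambda(\pi)\ge n-k+1$. From $|\xi_i-\xi_{\pi(i)}+\delta_i|\le Z$ we get $\RSS(\pi)\ge K^2\Lambda(\pi)-6nKZ$. Also $\RSS(\id)\le K^2(n+8N)+2nZ$. Hence
\[
\gamma-2\Gamma(\pi)\ge K^2-6nKZ-3nZ\ge1.
\]
Let $\kappa_e$ be the sum of $2\delta_i(\xi_i-\xi_{i^+})$ over the strand of $e$, so that $\|\kappa\|_1\le1/40$. By \eqref{eq:aligned} and Step 3, we have shown that $\gamma-2\Gamma(\pi_M)=\kappa(M)$ for exact $M$, and that $\gamma-2\Gamma(\pi)\ge39/40$ for all other $\pi\in\mc{P}_k(n)$.

\emph{Step 5: the weights.} Let $i_e$ be the entry record of $e$. Obtain $\M{y}(\omega)$ from $\bar{\M{y}}$ by subtracting $(\omega_e-\kappa_e)/\{2(K+B)\}$ from coordinate $i_e$, for each $e$. Since $\Gamma$ is linear in the responses, this adds
\[
\sum_e(\omega_e-\kappa_e)\,\frac{\eta_{\pi(i_e)}-\eta_{i_e}}{K+B}
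\]
to $\gamma-2\Gamma(\pi)$. For $\pi=\pi_M$ the fraction equals $\mathbb{I}(e\in M)$, which proves (i). For any $\pi$ the fraction is at most $4$ in absolute value, so the sum is at most $4(1/20+1/40)=3/10$ in absolute value. This proves (ii). Finally, the $\eta_i$ are distinct positive integers, and the $y_i(\omega)$ lie within $1/4$ of the distinct positive integers $Kb_i+\xi_i$. This proves (iii).
\end{proof}

To prove Theorem \ref{theo:equiv}(a), put $W=1+\sum_e|w_e|$ and $\omega=w/(20W)$. If an exact matching exists, the lemma shows that the maximizers of \eqref{eq:problem} are the $\pi_M$ with $M$ exact and of minimum weight. So, given a maximizer, list the edges whose entry records are moved. Either they form an optimal exact matching, or there is no exact matching. Multiplying $\M{y}(\omega)$ by $40WK(K+B)$ makes it integral and keeps the maximizers. All resulting numbers are polynomially bounded in $N$, $m$ and $W$.

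For (b), give the edge $(i,j)$ of the complete bipartite graph the weight $-y_i\eta_j$, scaled to an integer. Color it red if $i\ne j$, and solve \textsc{wem} for $r=0,\ldots,k\wedge n$. \qed

\section{Proof of Theorem \ref{theo:lp}}
We need two lemmas. The first is the easy direction of Yannakakis' factorization theorem \cite{Yannakakis,BPZ}.

\begin{lemma}\label{lem:factor}
Suppose $\mc{D}$ has a linear formulation of size $s$, and choose a number $U\ge V_k$ for each data set. Then the matrix with entries $U-\Gamma(\pi)$, indexed by $\pi\in\mc{P}_k(n)$ and by the data sets, has nonnegative rank at most $s+1$.
\end{lemma}
\begin{proof}
Let $\sigma_1(z),\ldots,\sigma_s(z)$ be the slacks of the inequalities defining $Q$. The affine function $U-f$ is nonnegative on the nonempty polyhedron $Q$. By Farkas' lemma, $U-f=\mu_0+\sum_l\mu_l\sigma_l$ on $Q$, with nonnegative coefficients that depend only on the data set. Evaluate this at $z_\pi$.
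\end{proof}

Let $\mc{G}_N$ be the bipartite multigraph with $N$ nodes per side and with one red and one blue edge between every left node and every right node. A \emph{labeling} is a pair $(\alpha,\zeta)\in\{0,1\}^N\times\{0,1\}^N$ with an even total number of ones. It \emph{violates} the edge $e$ if $\alpha_{u_e}+\zeta_{v_e}+c_e$ is odd. Let $\mathrm{vio}(M;\alpha,\zeta)$ be the number of violated edges in a perfect matching $M$. If $M$ has an odd number of red edges, this number is odd.

\begin{lemma}[from Theorem 3.1 in \cite{JSY}]\label{lem:jsy}
There is $c_0>0$ such that for all large $N$ there is an odd $r\le N$ with the following property. The matrix with entries $\mathrm{vio}(M;\alpha,\zeta)-1$, indexed by the perfect matchings of $\mc{G}_N$ with $r$ red edges and by the labelings, has nonnegative rank at least $2^{c_0N}$.
\end{lemma}

The theorem in \cite{JSY} gives the bound $2^{\Omega(N)}$ for the matrix with rows for all odd $r$ together, and with $2N^2$ additional columns for nonnegativity constraints. Its labels are $\alpha_u$ on the left and $1-\zeta_v$ on the right. Deleting the additional columns lowers the nonnegative rank by at most $2N^2$. Splitting the rows according to $r$ loses a factor of at most $N$. This gives the stated form.

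\subsection{Proof of Theorem \ref{theo:lp}(a)}
Let $N=\lfloor(\{k\wedge(n-k)\}-2)/3\rfloor$ and take $r$ from Lemma \ref{lem:jsy}. For a labeling $(\alpha,\zeta)$, create the following records, written as pairs $(\eta,y)$:
\[
A_u=(2,\alpha_u),\qquad F_u=(\alpha_u,1-\alpha_u),\qquad E_v=(\zeta_v,2),\qquad u,v\in[N].
\]
Add $k-2N-r\ge2$ records in groups of the form $\{(0,1),(1,0)\}$ or $\{(0,1),(1,2),(2,0)\}$. Add $n-k-N+r\ge0$ further copies of $(0,1)$. There are $n$ records in total.

For a perfect matching $M$ with $r$ red edges, define a permutation $\pi^M$ that does not depend on the labeling. A blue edge $(u,v)$ of $M$ gives the cycle $A_u\to E_v\to A_u$. A red edge gives the cycle $A_u\to F_u\to E_v\to A_u$. Each added group is permuted cyclically so that its residuals vanish. All remaining records are fixed. Then $\pi^M$ moves exactly $k$ records, and
\[
\RSS(\pi^M)=n-k+\mathrm{vio}(M;\alpha,\zeta).
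\]

Every record has $|y_i-\eta_i|\ge1$, so $\RSS(\pi)\ge n-k$ for all $\pi\in\mc{P}_k(n)$. By \eqref{eq:rss}, the parity of $\RSS(\pi)$ is the same for all $\pi$. Since $\mathrm{vio}$ is odd, it follows that $\RSS(\pi)\ge n-k+1$. Thus $U=\{\RSS(\id)-(n-k+1)\}/2$ satisfies $U\ge V_k$, and
\[
U-\Gamma(\pi^M)=\tfrac12\{\mathrm{vio}(M;\alpha,\zeta)-1\}.
\]
Lemmas \ref{lem:factor} and \ref{lem:jsy} give $s+1\ge2^{c_0N}$. \qed

\subsection{Proof of Theorem \ref{theo:lp}(b)}
This is a routine use of color coding. By \cite{AYZ}, there is a family of $2^{O(k)}\log n$ maps $\chi:[n]\to[k]$ such that every set of at most $k$ indices is mapped injectively by one of them. For each $\chi$, form an acyclic digraph with nodes $(A)$ and $(A,i_0,i)$, where $A\subseteq[k]$ and $i_0,i\in[n]$. Its arcs are
\begin{itemize}
\item $(A)\to(A\cup\{\chi(i)\},i,i)$ for $\chi(i)\notin A$, with weight $0$;
\item $(A,i_0,i)\to(A\cup\{\chi(j)\},i_0,j)$ for $\chi(j)\notin A$, with weight $y_i(\eta_j-\eta_i)$;
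\item $(A,i_0,i)\to(A)$, with weight $y_i(\eta_{i_0}-\eta_i)$.
\end{itemize}
Join a common source to every node $(\emptyset)$, and every node $(A)$ to a common sink, with weight $0$. A path from source to sink lists disjoint cycles on at most $k$ indices, and its weight is $\Gamma$ of the resulting permutation. Every $\pi\in\mc{P}_k(n)$ arises in this way. The polytope of unit flows is the convex hull of these paths and has one inequality per arc. It is therefore a formulation of size $2^{O(k)}n^3\log n$. \qed

\subsection{Proof of Theorem \ref{theo:lp}(c)}
Apply Lemma \ref{lem:embed} to $\mc{G}_N$, with $r$ from Lemma \ref{lem:jsy}. Then $n=O(N^3)$. Put $\M{y}^0=\M{y}(0)$. For a labeling, let $\omega_e=t$ if $e$ is violated and $\omega_e=0$ otherwise. Choose $t>0$ so small that $t\le 1/2$, $\|\omega\|_1\le1/20$ and $\|\M{y}(\omega)-\M{y}^0\|_\infty\le\varepsilon$ for all labelings. Every exact matching has a violated edge. By (i) and (ii) of Lemma \ref{lem:embed}, $U=(\gamma-t)/2$ therefore satisfies $U\ge V_k$, and
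\[
U-\Gamma(\pi_M)=\tfrac t2\{\mathrm{vio}(M;\alpha,\zeta)-1\}.
\]
As before, $s+1\ge2^{c_0N}$. \qed

\section{Proofs of Theorem \ref{theo:plusone} and Corollary \ref{coro:gap}}\label{app:plusone}

\subsection{Proof of Theorem \ref{theo:plusone}}
An optimal vertex of \eqref{eq:relax} can be found in polynomial time, and there are at most $n^2$ candidates $\pi_{ij}$. If the vertex is a permutation matrix, there is nothing more to prove. So let it be fractional. We show that some candidate lies in $\mc{P}_{k+1}(n)$ and has $\Gamma\ge R_k$.

\emph{Step 1: duality.} The feasible set is the intersection of the polytope of doubly stochastic matrices with a half-space. A fractional vertex $P$ is thus the point at which an edge of that polytope crosses the hyperplane $\operatorname{tr}P=n-k$. The ends of an edge are permutations that differ along a single alternating cycle \cite{BR}. Call them $\pi_1$ and $\pi_2$, where
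\[
k_1:=|S(\pi_1)|<k<k_2:=|S(\pi_2)|.
\]
By linear programming duality there are numbers $u_i$, $v_j$ and $\lambda\ge0$ such that
\[
G_{ij}:=u_i+v_j-y_i\eta_j\ \ge\ \lambda\,\mathbb{I}(i=j)\qquad\text{for all }i,j,
\]
with equality on the edges of $\pi_1$ and $\pi_2$, and such that every permutation satisfies
\begin{equation}\label{eq:dual}
\Gamma(\pi)=R_k+\lambda(n-k)-\sum_iG_{i\pi(i)}.
\end{equation}
The rank-one structure enters only through the identity
\begin{equation}\label{eq:exchange}
G_{ij'}+G_{i'j}=G_{ij}+G_{i'j'}+(y_i-y_{i'})(\eta_j-\eta_{j'}).
\end{equation}
The permutation $\pi_2$ is itself a candidate. If $k_2=k+1$, then \eqref{eq:dual} gives $\Gamma(\pi_2)=R_k+\lambda$ and we are done. Otherwise put
\[
r=k+1-k_1,\qquad\Delta=k_2-k_1,\qquad\text{so that }2\le r\le\Delta-1.
\]

\emph{Step 2: counting moves along the cycle.} Orient the cycle so that edges of $\pi_1$ lead from columns to rows and edges of $\pi_2$ lead from rows to columns. Unroll it into a two-sided infinite path. Define an integer counter $\nu$ on the nodes of this path. It increases by one across a diagonal edge of $\pi_1$, decreases by one across a diagonal edge of $\pi_2$, and is constant across off-diagonal edges. Then $\nu$ increases by $\Delta$ in one full turn, and
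\begin{equation}\label{eq:rowcol}
\text{on every diagonal edge, }\quad\nu(\text{row end})=\nu(\text{column end})+1.
\end{equation}

Suppose row $i$ follows column $j$ by less than one turn, and $\nu(i)-\nu(j)=r$. The path from $j$ to $i$ begins and ends with an edge of $\pi_1$. The candidate $\pi_{ij}$ arises from $\pi_1$ by replacing the edges of $\pi_1$ on this path with the edges of $\pi_2$ on it and the pair $(i,j)$. Apart from $(i,j)$, it therefore has exactly $n-k_1-r=n-k-1$ diagonal edges. So $\pi_{ij}\in\mc{P}_{k+1}(n)$, and by \eqref{eq:dual},
\[
\Gamma(\pi_{ij})=R_k+\lambda-G_{ij}.
\]
It remains to find such a pair with $G_{ij}\le\lambda$.

\emph{Step 3: two positions of equal height.} List the off-diagonal edges of the infinite path in order as $z_p=(i_p,j_p)$, $p\in\mathbb{Z}$. Let $T$ be their number in one turn. Diagonal edges are disjoint, so $z_p$ and $z_{p+1}$ either share a node or are joined by one diagonal edge. Let $\nu_p$ be the value of the counter on $z_p$, and call $H_p=y_{i_p}+\eta_{j_p}$ the height of $z_p$. Since $G$ is nonnegative and vanishes on every $z_p$, identity \eqref{eq:exchange} gives $(y_{i_p}-y_{i_q})(\eta_{j_p}-\eta_{j_q})\ge0$. Consequently
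\begin{equation}\label{eq:chain}
H_p\le H_q\quad\Longrightarrow\quad y_{i_p}\le y_{i_q}\ \text{ and }\ \eta_{j_p}\le\eta_{j_q}.
\end{equation}

Extend $H_p$ and $\nu_p$ to real arguments by linear interpolation. Let $s_0$ be a minimizer of the periodic function $H$, and let $s_1>s_0$ be a maximizer. On the rectangle $[s_0,s_1]\times[0,T]$ consider the continuous functions
\[
F_1(s,l)=H_{s+l}-H_s,\qquad F_2(s,l)=\nu_{s+l}-\nu_s-r.
\]
We have $F_1\ge0$ for $s=s_0$ and $F_1\le0$ for $s=s_1$. Also $F_2=-r<0$ for $l=0$ and $F_2=\Delta-r>0$ for $l=T$. The Poincar\'e--Miranda theorem \cite{Kulpa} states that two continuous functions with these signs on opposite sides of a rectangle have a common zero. So there are $s\le t\le s+T$ with
\begin{equation}\label{eq:chord}
H_s=H_t,\qquad\nu_t-\nu_s=r.
\end{equation}

Call $(p,q)$ \emph{admissible} if $p\in\{\lfloor s\rfloor,\lceil s\rceil\}$, $q\in\{\lfloor t\rfloor,\lceil t\rceil\}$ and $\nu_q-\nu_p=r$. As $\nu$ is $1$-Lipschitz, $t-s\ge r\ge2$ and $s+T-t\ge\Delta-r\ge1$. An admissible pair thus satisfies $0<q-p\le T$, and $q-p=T$ is excluded by $r\ne\Delta$. Hence row $i_q$ follows column $j_p$ by less than one turn. By Step 2, it suffices to find an admissible pair with $G_{i_qj_p}\le\lambda$.

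\emph{Step 4: the case that $\nu_s$ is an integer.} Then $\nu_t$ is also an integer, and $\nu$ is constant on each of the intervals $[\lfloor s\rfloor,\lceil s\rceil]$ and $[\lfloor t\rfloor,\lceil t\rceil]$. All choices of $p$ and $q$ are admissible. The edges $z_{\lfloor s\rfloor}$ and $z_{\lceil s\rceil}$ coincide or share a node, and the same holds for $t$.

By \eqref{eq:chord}, the ranges of $H$ on the two intervals intersect, so an endpoint of one range lies in the other. Suppose $H_q$ lies between $H_{\lfloor s\rfloor}$ and $H_{\lceil s\rceil}$ for some $q\in\{\lfloor t\rfloor,\lceil t\rceil\}$, and take $p=\lfloor s\rfloor$. If the two edges at $s$ share a row, \eqref{eq:chain} gives $y_{i_q}=y_{i_p}$. If they share a column, it gives $\eta_{j_q}=\eta_{j_p}$. Either way \eqref{eq:exchange} yields $G_{i_qj_p}+G_{i_pj_q}=0$. This conclusion is symmetric in $p$ and $q$, so the same argument applies with $s$ and $t$ exchanged. Thus $G_{i_qj_p}=0$ for an admissible pair.

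\emph{Step 5: the case that $\nu_s$ is not an integer.} Name the two integers adjacent to $s$ as $s^-$ and $s^+$, in such a way that $\nu_{s^+}=\nu_{s^-}+1$. Define $t^-$ and $t^+$ likewise. Both $(s^-,t^-)$ and $(s^+,t^+)$ are admissible. The edges $z_{s^-}$ and $z_{s^+}$ are joined by a diagonal edge $(a,a)$, and $z_{t^-}$ and $z_{t^+}$ by a diagonal edge $(b,b)$. By \eqref{eq:rowcol},
\[
j_{s^-}=i_{s^+}=a,\qquad j_{t^-}=i_{t^+}=b,\qquad G_{aa}=G_{bb}=\lambda.
\]

Suppose first that $H_{t^-}$ lies between $H_{s^-}$ and $H_{s^+}$, endpoints included. Compare $z_{t^-}$ with $z_{s^+}$ in the response, and with $z_{s^-}$ in the predictor. By \eqref{eq:chain},
\[
(y_{i_{t^-}}-y_a)(\eta_{j_{t^-}}-\eta_a)\le0.
\]
Applying \eqref{eq:exchange} to $z_{t^-}$ and $(a,a)$ gives $G_{i_{t^-}a}\le\lambda$. So the pair $(s^-,t^-)$ works.

Otherwise $H_{t^-}-H_{s^-}$ and $H_{t^-}-H_{s^+}$ are nonzero and have the same sign. Let $\theta\in(0,1)$ be the common fractional part of $\nu_s$ and $\nu_t$. The equation $H_s=H_t$ reads
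\[
(1-\theta)(H_{t^-}-H_{s^-})+\theta(H_{t^+}-H_{s^+})=0.
\]
Thus $H_{t^+}-H_{s^+}$ has the opposite sign, and $H_{s^+}$ lies between $H_{t^-}$ and $H_{t^+}$. Now \eqref{eq:chain} gives $(y_{i_{s^+}}-y_b)(\eta_{j_{s^+}}-\eta_b)\le0$. Applying \eqref{eq:exchange} to $z_{s^+}$ and $(b,b)$ gives $G_{bj_{s^+}}\le\lambda$. So the pair $(s^+,t^+)$ works. \qed

\subsection{Proof of Corollary \ref{coro:gap}}
If $P$ is optimal in \eqref{eq:relax} for budget $k$, then $(1-1/k)P+I_n/k$ is feasible for budget $k-1$. Hence $R_{k-1}\ge(1-1/k)R_k$, and the first claim follows from Theorem \ref{theo:plusone}. In particular $V_k\ge(1-1/k)R_k$.

For the data \eqref{eq:example} and $S=S(\pi)\ne\emptyset$,
\[
\Gamma(\pi)=|S\setminus\{0\}|+\sum_{i\in S}y_i\eta_{\pi(i)},
\]
and every term of the sum is nonpositive. If $0\notin S$, the smallest index in $S$ contributes at most $-n^2$. So $\Gamma(\pi)\le|S|-1$ in all cases, which bounds $V_k$ and $V_{k+1}$.

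The cycle $j\mapsto j-1\bmod n$ has $\Gamma=n-1-(n-2)/n^2\ge n-2$. Mixing it with the identity, with weight $k/n$ on the cycle, gives $R_k\ge k(1-2/n)$. Letting $n\to\infty$ identifies the supremum of $R_k/V_k$.

Finally, the gain per move of this cycle exceeds $1-1/(n-1)$, while any permutation with $0<|S|<n$ has gain per move at most $1-1/(n-1)$. This is the fact used in \S\ref{sec:comparison}. \qed

\end{document}
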